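# A short proof and a correction of an equivalence theorem for zero-one and continuous concave programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit Rinaldi's theorem on the equivalence between a solvable optimization problem and a family of penalized relaxations. Its hypotheses are that one finite set contains a minimum point of every relaxation, and that the penalty is constant on the original feasible set and diverges pointwise, relative to that constant, elsewhere. Read literally, the theorem is false: the relaxations may have additional minimum points outside the finite set. We give a direct proof, a few lines long, of the equivalence that does hold under these hypotheses. We also show that the full solution sets eventually coincide if and only if the relaxations have finitely many distinct solution sets. For concave objectives bounded below on a polyhedron, we prove the full equivalence from first principles, so Rinaldi's zero-one reformulations remain valid.

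## 1 Introduction

Our starting point is the problem

$$
\min\ f(x),\qquad x\in P\cap\{0,1\}^n, \tag{1}
$$

with $f$ concave and $P\subseteq R^n$ polyhedral. A classical way of removing the integrality constraints is to pass to

$$
\min\ f(x)+g(x,u),\qquad x\in\Omega=P\cap[0,1]^n, \tag{2}
$$

where $g(\cdot,u)$ is a concave penalty with parameter $u$. Quadratic penalties go back to Raghavachari [8], Giannessi and Niccolucci [3], and Kalantari and Rosen [4]. Rinaldi [9] obtained four further penalties from a general equivalence theorem [9, Theorem 1]. Later developments can be found in [2,7].

The proof of that theorem consists of two arguments by contradiction, each of which extracts a subsequence and then distinguishes two cases. The purpose of this note is to replace them with one direct comparison on a finite set.

The statement needs a correction. It asserts that two problems have the same minimum points, but the proof examines only those minimum points of the relaxation that lie in a given finite set $S^\star$. Example 1 below shows that there can be others, so the literal statement cannot be proved. It has two natural repairs: restrict the conclusion to minimum points in $S^\star$, or assume that $S^\star$ contains all of them. Our Theorem 1 covers both, and determines exactly when the literal conclusion is true. The consequences drawn in [9] (Proposition 2, Corollary 1 and Propositions 3–6 there) need no repair, and we prove them in full.

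The tools we use are old. Taking a penalty parameter large enough to exclude finitely many vertices is the usual approach to concave penalties that are linear in the parameter; see [4,8] and [5]. An abstract finite set replaces the vertices in [9,10]. For zero-norm approximations, a conclusion restricted to such a set is proved, again through subsequences, in [6, Theorem 1(iii)]. Finally, following a ray until a new constraint becomes active is a standard device of linear programming [1, Sect. 2.6]. None of the proofs below relies on a result from these works.

Section 2 contains the general theorem, the counterexample and the concave case. Section 3 treats the four penalties together.

## 2 Equivalence between a problem and its relaxations

Let $X\subseteq W\subseteq R^n$ and $T\subseteq R^n$, and put $D=W\cap T$. Let $h$ and $g(\cdot,u)$, for $u$ in a parameter set $U$, be real-valued on $D$. We compare

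$$
\min_{x\in X\cap T}\ h(x) \tag{3}
$$

with

$$
\min_{x\in D}\ h(x)+g(x,u). \tag{4}
$$

As in [9], problem (3) is assumed throughout to have a solution. We write $v$ for its optimal value and $M$ for its set of minimum points.

**Assumption 1** *Some finite set $S^\star$ contains, for each $u\in U$, at least one minimum point of (4).*

**Assumption 2** *The sequence $\{u^k\}\subseteq U$ is such that*

(i) *$g(\cdot,u^k)$ takes a constant value $c_k$ on $X\cap T$;*

(ii) *$g(x,u^k)-c_k\to+\infty$ for each $x\in D\setminus X$.*

These are the assumptions of [9], except that we impose Assumption 2 only at points of $D$ and do not require $h$ to be bounded.

Let $M_k$ be the set of minimum points of (4) with $u=u^k$. Equivalently, $M_k$ is the set of minimum points over $D$ of

$$
F_k(x)=h(x)+g(x,u^k)-c_k .
$$

Since $D\cap X=X\cap T$, the two parts of Assumption 2 give, respectively,

$$
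F_k\ge v\ \text{ on } D\cap X,\ \text{ with equality exactly on } M; \tag{5}
$$

$$
\text{if } Z\subseteq D\setminus X \text{ is finite, then } F_k>v \text{ on } Z \text{ for all large } k. \tag{6}
$$

**Theorem 1** *Let Assumptions 1 and 2 hold.*

(a) *For all large $k$,*

$$
\min_D F_k=v\qquad\text{and}\qquad M_k\cap(X\cup S^\star)=M .
$$

*Thus every solution of (3) solves (4), and every solution of (4) lying in $S^\star$ or in $X$ solves (3). In particular, if $S^\star$ contains all the sets $M_k$, then $M_k=M$ for all large $k$.*

(b) *More generally, $M_k=M$ for all large $k$ if and only if there are only finitely many distinct sets among $M_1,M_2,\dots$*

*Proof* (a) Put $Y=D\cap(X\cup S^\star)$. The set $Y\setminus X$ is finite. Hence, by (5) and (6), for all large $k$ the minimum of $F_k$ over $Y$ equals $v$ and is attained exactly on $M$. By Assumption 1, $Y$ contains a minimum point of $F_k$ over $D$. So the minimum over $D$ is also $v$, and $M_k\cap Y=M$.

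(b) Necessity is clear. For sufficiency, take each of the finitely many distinct sets $M_k$ that is not contained in $X$, and add to $S^\star$ one of its points outside $X$. Assumption 1 still holds. By (a), for large $k$ no point of $M_k\cap S^\star$ lies outside $X$. Therefore $M_k\subseteq X$, and (a) gives $M_k=M$. □

Theorem 1 of [9] asserts that $M_k=M$ for large $k$ without the condition in (b). That condition cannot be omitted, even for a zero-one problem with polynomial data.

**Example 1** Take $T=W=[0,1]$, $X=\{0,1\}$, $h=0$, $U=\{2,3,\dots\}$, $u^k=k+1$ and

$$
g(x,u)=x^2(1-x)^2(ux-1)^2 .
$$

The function $g$ is nonnegative and vanishes on $X$, so Assumption 1 holds with $S^\star=\{0\}$. Moreover, $g(x,u^k)\to+\infty$ for every real $x\notin X$. All the hypotheses of [9, Theorem 1] are therefore satisfied. Nevertheless, for every $k$,

$$
M_k=\Big\{0,\ \tfrac1{k+1},\ 1\Big\}\ne\{0,1\}=M .
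$$

This cannot happen for concave problems over a polyhedron. The next statement is Proposition 2 of [9]. It was derived there from the general theorem, with $S^\star$ the set of vertices, which leaves minimum points other than vertices unaccounted for. We apply (6) to a different finite set. The argument needs neither Assumption 1 nor a theorem on the attainment of concave minima, and it allows $D$ to contain lines.

**Proposition 1** *Let Assumption 2 hold. Suppose that $D$ is polyhedral and that each function $h+g(\cdot,u^k)$ is concave and bounded below on $D$. Then $M_k=M$ for all large $k$.*

*Proof* Write $D=\{x: a_i^Tx\le b_i,\ i=1,\dots,q\}$ and $I(x)=\{i: a_i^Tx=b_i\}$. For each index set that occurs as $I(x)$ with $x\in D\setminus X$, select one such point $x$. The selected points form a finite set $Z$. By (6), $F_k>v$ on $Z$ for all large $k$; fix any such $k$. In view of (5), it suffices to show that $F_k>v$ on all of $D\setminus X$.

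Suppose not. Among the points $x\in D\setminus X$ with $F_k(x)\le v$, choose one with $|I(x)|$ largest. Take $z\in Z$ with $I(z)=I(x)$, so that $\delta=F_k(z)-F_k(x)>0$, and consider the ray $x_t=x+t(x-z)$, $t\ge0$. Since $x=(x_t+tz)/(1+t)$, concavity gives

$$
F_k(x_t)\le F_k(x)-t\delta\le v-t\delta\qquad\text{whenever } x_t\in D. \tag{7}
$$

As $F_k$ is bounded below on $D$, the ray must leave $D$. The constraints indexed by $I(x)$ are active along the whole ray, and the others are strict at $t=0$. So there is a first $\tau>0$ at which one of the others becomes active. Then $x_\tau\in D$ and $|I(x_\tau)|>|I(x)|$. By (7) we have $F_k(x_\tau)<v$, and hence $x_\tau\notin X$ by (5). This contradicts the choice of $x$. □

Taking $T=P$, $X=\{0,1\}^n$, $W=[0,1]^n$ and $h=f$, we recover Corollary 1 of [9].

**Corollary 1** *Suppose that (1) is feasible, that Assumption 2 holds, and that each function $f+g(\cdot,u^k)$ is concave and bounded below on $\Omega$. Then, for all large $k$, the minimum points of (2) with $u=u^k$ are exactly those of (1).*

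## 3 Penalty functions for zero-one concave programming

The four penalties introduced in [9] share the form

$$
g(x,u)=\sum_{i=1}^n\big[\psi_u(x_i)+\psi_u(1-x_i)\big],\qquad u>0, \tag{8}
$$

with the following choices of $\psi_u$, in which $p$ and $\alpha$ are fixed.

**Formulation 1** $\ \psi_u(t)=\log(t+u)$.

**Formulation 2** $\ \psi_u(t)=-(t+u)^{-p}$, with $p\ge1$.

**Formulation 3** $\ \psi_u(t)=\big(1-\exp(-t/\alpha)\big)/u$, with $\alpha>0$.

**Formulation 4** $\ \psi_u(t)=t^p/u$, with $0<p<1$.

The following statement combines Propositions 3–6 of [9].

**Proposition 2** *Suppose that (1) is feasible and that $f$ is concave and bounded below on $\Omega$. For each of the four formulations there is $\bar u>0$ such that, whenever $0<u\le\bar u$, the minimum points of (2) are exactly those of (1).*

*Proof* Each $\psi_u$ is continuous and strictly concave on $[0,1]$, so $f+g(\cdot,u)$ is concave and bounded below on $\Omega$. Put

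$$
d_u(t)=\psi_u(t)+\psi_u(1-t)-\psi_u(0)-\psi_u(1).
$$

Then $d_u(0)=d_u(1)=0$ and

$$
g(x,u)=n\big[\psi_u(0)+\psi_u(1)\big]+\sum_{i=1}^n d_u(x_i).
$$

For $0<t<1$ we have $d_u(t)\to+\infty$ as $u\downarrow0$. Indeed, in Formulations 1 and 2, $\psi_u(0)\to-\infty$ while the other three terms of $d_u(t)$ have finite limits. In Formulations 3 and 4, $d_u=d_1/u$, and $d_1(t)>0$ because $d_1$ is strictly concave and vanishes at $0$ and $1$.

Thus every positive sequence $u^k\to0$ satisfies Assumption 2. If no $\bar u$ existed, we could choose $u^k\in(0,1/k]$ so that the equivalence fails for every $k$, contrary to Corollary 1. □

**Remark** The argument for Formulations 3 and 4 applies to $\psi_u=\psi/u$ for any continuous, strictly concave $\psi$ on $[0,1]$. The choices $\psi(t)=\frac12t(1-t)$ and $\psi(t)=-\frac12(t-\frac12)^2$ give the quadratic penalties of [3] and [4].
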